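# Approximate Leave-One-Out for Arbitrary High-Dimensional Designs: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat\beta$ minimize $\sum_{j=1}^n\ell(x_j^\top\beta;y_j)+R(\beta)$ over $\mathbb R^p$, where $\ell$ and $R$ are convex and possibly non-differentiable, and $p=O(n)$. Approximate leave-one-out (ALO) estimates all $n$ leave-one-out predictions from this single fit. Its formulas do not involve the law of the features, but its guarantees for nonsmooth problems in this regime have assumed Gaussian features. We determine, under a moment normalization, the feature laws for which ALO works. The condition is $\max_{j\ne1}|x_1^\top x_j|\to0$ in probability. It allows discrete, sparse, heavy-tailed and dependent features.

For penalized least squares with continuous responses, this condition makes ALO consistent whenever its residuals and inverse denominators are bounded in probability. No strong convexity and no linear model are needed. The result covers a class of regularizers that includes the LASSO, generalized LASSO, group LASSO and nuclear norm. When the condition fails, ALO is inconsistent for a smooth, strongly convex member of the same class. Under the same condition, a smoothed ALO is consistent for every convex Lipschitz loss, every strongly convex regularizer and every response law.

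## 1 Introduction

### 1.1 Motivation

Leave-one-out cross validation (LOOCV) has little bias when $p$ is comparable to $n$, but it costs $n$ fits. Wang, Zhou, Maleki, Lu and Mirrokni [16] derived single-fit approximations of LOOCV for many non-differentiable problems. One of their reasons for preferring ALO to message-passing estimates was that the latter depend on a special distribution of the design. Their experiments suggest that ALO does not. They left the accuracy of the nonsmooth formulas unproved.

The difficulty is that ALO uses the derivative of the fit at one point, whereas deleting an observation moves the fit across many singularities. For Gaussian features this has been overcome, most generally by Bellec [3]. His proof shows that all the ALO weights are close to one scalar, so that ALO agrees with a mean-field estimate. This leaves open the situation in which ALO is most needed: the features have no density, their quadratic forms do not concentrate, and the weights differ between observations.

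This paper treats that situation. Scale the features so that $\|x_j\|$ is of order one, and call the design *nearly orthogonal* if $\max_{j\ne1}|x_1^\top x_j|\to0$ in probability. There are three main results.

1. For nearly orthogonal designs, the unmodified least squares formula of [16] is consistent for a large class of nonsmooth regularizers and constraints, without strong convexity (Theorem 3.1).
2. For every design that is not nearly orthogonal, that formula fails for some regularizer in the class (Theorem 3.2).
3. For nearly orthogonal designs, a smoothed formula is consistent for all convex Lipschitz losses and all strongly convex regularizers. Both may be nonsmooth, and the data may be entirely discrete (Theorem 4.1).

The proofs do not track active sets. They rest on a structural fact: as the curvatures of the loss and the regularizer vary, the vector of ALO weights has effectively only $o(n)$ degrees of freedom. It therefore cannot correlate with noise attached to individual observations (Theorem 2.1).

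### 1.2 Other Related Work

For smooth problems in the proportional regime, ALO was analyzed by Rahnama Rad and Maleki [12] and by Xu et al. [18]. Guarantees aimed at low dimensions, or at exact support recovery, appear in [17, 13].

For nonsmooth problems in the proportional regime, Auddy et al. [1] treat the elastic net. Lin et al. [11] bound the effect of freezing the active set for blockwise penalties with a ridge term. Bellec [2, 3] covers all finite strongly convex penalties with differentiable losses. Section 2 of [2] also treats the LASSO without a ridge term, under Gaussian noise and a sparsity condition. These works assume Gaussian features. They give rates of convergence, which the present paper does not.

Zhang et al. [19] describe the asymptotic risk of nonsmooth estimators under a Poincaré inequality for the data. Zou et al. [20] compare exact LOOCV with the out-of-sample error.

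Several ingredients are borrowed. The dual description of leave-one-out predictions and the idea of smoothing are from [16]. Lemma 7.4 is a non-Gaussian form of the second-order Stein formula [4]. The comparison of leverages with those of a random subsample follows Cohen et al. [8]. Stratifications were used to study nonsmooth derivatives in [5], and o-minimal geometry was applied to degrees of freedom in [15].

### 1.3 Organization of the Paper

Section 2 gives the setting and the structural theorem. Section 3 treats least squares, including necessity, and Section 4 treats general losses. Section 5 lists applications and Section 6 discusses limitations. The proofs are in Section 7.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $N^+$ for a pseudoinverse. The rows of $X$ are $x_j^\top$. The vectors $x,x'$ are independent fresh copies of $x_1$, and $\mathbb E_x$ integrates over $x$ alone. Dots denote derivatives of scalar functions. The vector $(y_{-i},t)$ is $y$ with its $i$th entry replaced by $t$. All limits are as $n\to\infty$ unless stated otherwise.

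## 2 Preliminaries

### 2.1 Problem Description

The pairs $(x_j,y_j)$, $j\le n$, are i.i.d. Their law, the dimension $p$, the loss and the regularizer may depend on $n$. Constants do not. The regularizer $R:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is deterministic, closed, proper and convex, and includes the tuning parameter and any constraint. Let

$$\hat\beta\in\arg\min_\beta\sum_{j}\ell(x_j^\top\beta;y_j)+R(\beta),\qquad \hat\beta^{/i}\in\arg\min_\beta\sum_{j\ne i}\ell(x_j^\top\beta;y_j)+R(\beta).$$

Given an error function $d$ and approximations $\tilde y_i$ of $x_i^\top\hat\beta^{/i}$, put

$$\mathrm{loo}=\frac1n\sum_i d(y_i,x_i^\top\hat\beta^{/i}),\qquad \mathrm{alo}=\frac1n\sum_i d(y_i,\tilde y_i).$$

### 2.2 Nearly Orthogonal Designs

The following normalization is in force throughout.

**Assumption 2.1.** For a constant $K\ge1$,

$$p\le Kn,\qquad \frac1{Kn}I\preceq\mathbb E\,xx^\top\preceq\frac Kn I,\qquad \mathbb E\|x\|^4\le K.$$

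**Definition 2.1.** The design is *nearly orthogonal* if $\max_{2\le j\le n}|x_1^\top x_j|\to0$ in probability.

Under Assumption 2.1 the sum $\sum_{j\ge2}(x_1^\top x_j)^2$ is bounded in mean. The definition asks only that each of its terms be negligible. Here are two examples.

- It suffices that $\sup_{\|u\|=1}\mathbb E|\sqrt n\,u^\top x|^{2+\epsilon}$ be bounded for some $\epsilon>0$. This follows by conditioning on $x_1$ and applying Markov's inequality.
- Let $p=n$, and let $x$ have $k$ entries $\pm k^{-1/2}$ with uniformly random positions and signs. Then $\mathbb E(x^\top x')^4\le3/(k^2n)+3/n^2$, so the design is nearly orthogonal if $k\to\infty$, however slowly. For bounded $k$ it is not.

### 2.3 The ALO Weights

For $M\succeq0$ and $D\in[0,\infty)^n$, define

$$A(M,D)=\big(I+MX^\top\mathrm{diag}(D)X\big)^{-1}M,\qquad q_i(M,D)=x_i^\top A(M,(D_{-i},0))\,x_i .$$

Then $0\preceq A(M,D)\preceq M$. In a smooth problem, $M$ is the inverse Hessian of $R$, the entries of $D$ are the second derivatives of the loss, and ALO is $\tilde y_i=x_i^\top\hat\beta+q_i\dot\ell(x_i^\top\hat\beta;y_i)$.

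**Definition 2.2.** A deterministic set of $p\times p$ matrices, depending on $n$, has *linear entropy* if for each $\epsilon>0$ it is covered by $e^{C(\epsilon)n}$ Frobenius balls of radius $\epsilon\sqrt n$.

**Theorem 2.1.** *Let the design be nearly orthogonal, and let $B\ge1$ be a constant. Let $\mathcal M\subset\{M:0\preceq M\preceq BI\}$ have linear entropy. Let $T\in[-1,1]^n$ be any random vector with $\mathbb E[TT^\top\mid X]\preceq I$. Then*

$$\mathbb E\sup_{M\in\mathcal M,\;D\in[0,B]^n}\Big|\frac1n\sum_{i=1}^nq_i(M,D)\,T_i\Big|\to0 .$$

Because of the supremum, $M$ and $D$ may depend on the data discontinuously. The entries of $T$ need not be independent.

## 3 Accuracy in the Dual Domain

In this section $\ell(u;y)=(y-u)^2/2$. For fixed $X$, the residual

$$\theta(y)=y-X\hat\beta$$

is unique even when $\hat\beta$ is not. It is a proximal map of $y$. Hence it is 1-Lipschitz, and its Jacobian $J$ exists almost everywhere and satisfies $0\preceq J\preceq I$. The dual formula of [16] is

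$$\tilde y_i=y_i-\frac{\theta_i(y)}{J_{ii}}.\tag{1}$$

Adding an observation that is already fitted exactly does not change a minimizer. So every leave-one-out solution satisfies

$$\theta_i(y_{-i},\,x_i^\top\hat\beta^{/i})=0,\tag{2}$$

and (1) is one Newton step for this equation.

### 3.1 The First Example: LASSO

For the LASSO, $I-J$ is almost everywhere the projection onto the span of the active columns [14]. Thus $t\mapsto\theta_i(y_{-i},t)$ is piecewise linear, and (1) extrapolates one piece to the root.

Such an extrapolation can fail. Let $p=n$, let $x$ be uniform on the standard basis, and take $R=\lambda\|\beta\|_1+\mu\|\beta\|^2/2$. Assumption 2.1 holds. With probability tending to $1/e$, no other row equals $x_1$, and then $x_1^\top\hat\beta^{/1}=0$. Yet on this event (1) gives $\tilde y_1=-\lambda/\mu$ whenever $y_1>\lambda$. Some condition beyond second moments is therefore needed.

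### 3.2 General Case

**Assumption 3.1.** Given $x$, the response has a density $g(\cdot\mid x)$. For some function $m$, and a fixed positive nonincreasing function $g_0$,

$$g_0(|t-m(x)|)\le g(t\mid x)\le K\quad\text{for all }t,\qquad \mathbb E|y_1-m(x_1)|\le K .$$

The function $m$ is arbitrary, the noise may be heteroscedastic, and its density need not be continuous.

**Assumption 3.2.** The regularizer $R$ is semialgebraic, and the penalized least squares minimum is attained for every design and response. There is a set $\mathcal G$ of linear entropy that contains the Jacobian $\nabla\mathrm{prox}_R(z)$ for almost every $z$.

Section 5 gives examples. No bound on the size of the semialgebraic description is required.

**Theorem 3.1.** *Let the design be nearly orthogonal, and let Assumptions 3.1 and 3.2 hold. Suppose that*

$$\theta_1(y)=O_P(1),\qquad 1/J_{11}=O_P(1).\tag{3}$$

*Then, for any choice of the leave-one-out minimizers,*

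$$\tilde y_1-x_1^\top\hat\beta^{/1}\to0\quad\text{in probability.}$$

*Consequently $\mathbb E|\mathrm{alo}-\mathrm{loo}|\to0$ for every bounded $d$ that is uniformly Lipschitz in its second argument.*

Condition (3) concerns the numerator and denominator in (1), both of which are observed. It excludes the regime of leverages near one, where [16] report that ALO deteriorates. It is often automatic.

**Proposition 3.1.** *Assume the hypotheses of Theorem 3.1 other than (3). If $R$ is minimized at $0$ and $\mathbb Ey_1^2\le K$, then $\theta_1(y)=O_P(1)$. Moreover, $1/J_{11}=O_P(1)$ in each of the following cases:*

1. *$R$ is $\mu$-strongly convex for a constant $\mu>0$.*
2. *$\mathbb E(u^\top x)^4\le K/n^2$ for all unit $u$, and the degrees of freedom $\mathrm{tr}(I-J)$ are at most $n/(20K^3)$ with probability tending to one.*

### 3.3 Necessity of the Conditions

**Theorem 3.2.** *Suppose the design is not nearly orthogonal. Let $y\sim N(0,I_n)$ be independent of $X$. There are twice differentiable, uniformly strongly convex regularizers satisfying Assumption 3.2 and (3) for which $\tilde y_1-x_1^\top\hat\beta^{/1}$ does not tend to zero in probability.*

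Theorems 3.1 and 3.2 give the characterization. Under Assumption 2.1, formula (1) is consistent for all problems satisfying Assumptions 3.1, 3.2 and (3) **if and only if** the design is nearly orthogonal.

For Gaussian features, [3] needs no complexity bound on $R$. For general features some such bound is unavoidable.

**Proposition 3.2.** *There are a nearly orthogonal design with finite support and uniformly strongly convex semialgebraic regularizers for which (3) holds and (1) is inconsistent, with $y\sim N(0,I_n)$ independent of $X$.*

## 4 Accuracy for Nonsmooth Loss and Nonsmooth Regularizer

The primal and proximal formulas of [16] are obtained by smoothing with a bandwidth $h$ and letting $h\to0$ at fixed $n$. Keeping a small positive bandwidth removes Assumptions 3.1 and 3.2.

Let $\ell(\cdot;y)$ be convex and 1-Lipschitz, and let $R$ be $\mu$-strongly convex. With $\zeta\sim N(0,1)$ and $\xi\sim N(0,I_p)$, set

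$$\ell_h(u;y)=\mathbb E\,\ell(u+h\zeta;y),\qquad R_h^*(v)=\mathbb E\,R^*(v+h\xi),$$

where $R^*$ is the Fenchel conjugate. Let $R_h$ be the conjugate of $R_h^*$, and let $\hat\beta_h$ be the fit with $\ell_h$ and $R_h$. Put

$$\hat\theta_j=-\dot\ell_h(x_j^\top\hat\beta_h;y_j),\qquad \hat D_j=\ddot\ell_h(x_j^\top\hat\beta_h;y_j),\qquad \hat M=\nabla^2R_h^*(X^\top\hat\theta).$$

The smoothed ALO prediction is

$$\tilde y_{h,i}=x_i^\top\hat\beta_h-q_i(\hat M,\hat D)\,\hat\theta_i.\tag{4}$$

If $R=R_0+\mu\|\cdot\|^2/2$, then $\nabla R^*(v)=\mathrm{prox}_{R_0/\mu}(v/\mu)$. So this construction smooths a proximal operator, as in [16].

**Theorem 4.1.** *Let the design be nearly orthogonal, and let the law of $y_1$ given $x_1$ be arbitrary. For every $h\in(0,1]$,*

$$\limsup_{n\to\infty}\ \mathbb E\big|\tilde y_{h,1}-x_1^\top\hat\beta^{/1}\big|\le C(K,\mu)\sqrt h .$$

*In particular the error tends to zero if $h=h_n\to0$ slowly enough.*

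The target $\hat\beta^{/1}$ here is the exact leave-one-out solution of the original nonsmooth problem.

## 5 Applications

### 5.1 Penalized and Constrained Least Squares

**Proposition 5.1.** *The following regularizers are semialgebraic and satisfy the entropy condition in Assumption 3.2, for all tuning parameters, with or without an added ridge term:*

1. *any convex $R$ that is affine on each of $e^{O(n)}$ relatively open polyhedra covering its domain;*
2. *the group LASSO, with disjoint groups of any sizes;*
3. *the nuclear norm, and the indicator of the positive semidefinite cone.*

*The first case includes the LASSO, the $\ell_\infty$ norm, the generalized LASSO with $O(n)$ penalized contrasts, polyhedral constraints with $O(n)$ inequalities, and SLOPE with boundedly many distinct weights.*

In the first case the covariance need only be nonsingular. Whitening the features preserves the predictions, $J$ and the number of polyhedra, so the design conditions may be checked after whitening. For the LASSO with $p=O(n)$, they all follow from the single inequality

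$$\mathbb E(u^\top x)^4\le C\big(\mathbb E(u^\top x)^2\big)^2\quad\text{for all }u .$$

### 5.2 Linear SVM and Other Lipschitz Losses

Theorem 4.1 covers the hinge, quantile, Huber and logistic losses, combined with a ridge term and any convex penalty or constraint. For the hinge loss, with $a_j=(1-y_jx_j^\top\hat\beta_h)/h$,

$$\hat\theta_j=y_j\,\mathbb P(\zeta\le a_j),\qquad \hat D_j=\frac{e^{-a_j^2/2}}{h\sqrt{2\pi}} .$$

For the elastic net, $\hat M$ is diagonal with entries $\mu^{-1}\mathbb P(|(X^\top\hat\theta)_k+h\zeta|>\lambda)$. Both probabilities are over $\zeta$ alone.

## 6 Discussion

**Out-of-sample error.** When $R$ is strongly convex, $\|\hat\beta-\hat\beta^{/1}\|=O_P(1)$ in the settings of both Theorems 3.1 and 4.1. Hence $x^\top(\hat\beta-\hat\beta^{/1})\to0$ in probability. By [6, Lemma 9], this stability makes loo consistent for the out-of-sample error when $d$ is bounded and Lipschitz. The same then holds for alo.

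**What is not proved.** The results give no rate in $n$ and do not cover $p\gg n$. Theorem 3.1 controls a typical observation, so an unbounded $d$ requires uniform integrability in addition. That theorem does not cover SLOPE with general weights. For losses other than least squares, consistency is proved for (4) and not for its limit as $h\to0$ at fixed $n$. Finally, necessity refers to the class of regularizers: ridge regression, for example, has exact ALO on every design.

## 7 Proofs of the Main Results

### 7.1 Proof of Theorem 2.1

Assumption 2.1 gives $\mathbb E(x^\top x')^2\le K^3/n$ and $\mathbb E\|XX^\top\|_F^2\le2K^3n$. So the event

$$\Omega_\Lambda=\{\|XX^\top\|_F^2\le\Lambda n\}$$

has probability at least $1-2K^3/\Lambda$. Since $0\le q_i\le B\|x_i\|^2$, every random index set $U$ satisfies

$$\frac1n\,\mathbb E\sum_{i\in U}\sup_{M,D}q_i\le B\big(K\,\mathbb E|U|/n\big)^{1/2}.\tag{5}$$

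We may therefore discard events of small probability and small fractions of the indices.

**Lemma 7.1.** *Given $\epsilon,B,\Lambda>0$, there is $\gamma>0$ with the following property. On $\Omega_\Lambda$, for $0\preceq M,M'\preceq BI$ and $D,D'\in[0,B]^n$,*

$$\|M-M'\|_F+\|D-D'\|\le\gamma\sqrt n\quad\Longrightarrow\quad\|q(M,D)-q(M',D')\|_1\le\epsilon n .$$

*Proof.* Let $V=XA(M,D)X^\top$, and use primes for quantities built from $(M',D')$. The Sherman–Morrison formula gives $V_{ii}=q_i/(1+D_iq_i)$. Hence

$$q_i-q_i'=(1+D_iq_i)(1+D_i'q_i')(V_{ii}-V_{ii}')+q_iq_i'(D_i-D_i').$$

Rows with $\|x_i\|>L_0$ contribute at most $B\Lambda n/L_0^2$ to $\|q-q'\|_1$. On the other rows the coefficients above are bounded. It thus suffices to make $\frac1n\sum_i|V_{ii}-V_{ii}'|$ small.

Obtain $X_0$ from $X$ by setting the singular values above $L$ to zero. There are $r\le\Lambda n/L^4$ of them. Build $A_0,V_0$ from $X_0$. The resolvent identity gives $\mathrm{rank}(A-A_0)\le2r$, so $\mathrm{rank}(V-V_0)\le4r$. Both $V$ and $V_0$ have Frobenius norm at most $B\sqrt{\Lambda n}$. Therefore the nuclear norm of $V-V_0$ is at most $4B\Lambda n/L^2$. The same holds for $V'-V_0'$.

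With $\Gamma=X_0^\top\mathrm{diag}(D)X_0$,

$$A_0-A_0'=(I+M\Gamma)^{-1}\big[M-M'+M(\Gamma'-\Gamma)M'\big](I+\Gamma'M')^{-1}.$$

Since $(I+M\Gamma)^{-1}=I-A_0\Gamma$, the outer factors have norm at most $1+B^2L^2$. Thus $\|V_0-V_0'\|_F\le C(B,L)\gamma\sqrt n$. Choose $L_0$, then $L$, then $\gamma$. ∎

*Proof of Theorem 2.1.* Fix $\epsilon>0$.

**Step 1: a finite family.** By Lemma 7.1 and (5), at a cost of $\epsilon$ in expectation we may restrict the supremum to a deterministic set $\mathcal F$ of at most $e^{Cn}$ pairs. Rounding upward, we may assume that all their entries $D_i$ are at least a constant $d_0>0$. Let $(M,D)\in\mathcal F$ be a maximizer, chosen as a function of $(X,T)$, and write $q=q(M,D)$.

**Step 2: truncation.** Let $\pi_t(x)=\mathbb P(|x^\top x'|>t\mid x)$. If $n\pi_t(x_1)>t$, then given $x_1$, the event $\max_{j\ge2}|x_1^\top x_j|>t$ has probability at least $1-e^{-t/2}$. Near orthogonality therefore gives $\mathbb P(n\pi_t(x)>t)\to0$ for each fixed $t>0$, and hence along some sequence $t_n\downarrow0$. Put

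$$\mathcal X=\{x:\|x\|^4\le L,\ n\pi_{t_n}(x)\le t_n\},\qquad \bar x=x\mathbf 1\{x\in\mathcal X\}.$$

Splitting according to whether $|x^\top x'|\le t_n$, we get

$$n\,\mathbb E(\bar x^\top\bar x')^4\le K^3t_n^2+L^2t_n=:\gamma_n\to0.\tag{6}$$

Let $I_0$ be the set of $i$ with $x_i\in\mathcal X$ and $\sum_j(x_i^\top x_j)^2\le L$. Then $\mathbb E|I_0^c|/n\le2K^3/L+o(1)$. By (5), we can fix $L$ so that the indices outside $I_0$ cost at most $\epsilon$ for large $n$.

The symmetric matrix $((x_i^\top x_j)^2)_{i,j\in I_0}$ has nonnegative entries and row sums at most $L$, so its norm is at most $L$. It is the Gram matrix of the matrices $x_ix_i^\top$. Hence every symmetric $Q$ satisfies

$$\sum_{i\in I_0}(x_i^\top Qx_i)^2\le L\|Q\|_F^2.\tag{7}$$

**Step 3: leaving out a block.** Give the indices independent uniform colors $c(i)\in\{1,\dots,k\}$, independently of $(X,T)$. Let $A^c$ be $A(M,D)$ with the entries of $D$ of color $c$ set to zero. Put $\tilde q_i=x_i^\top A^{c(i)}x_i$. Then $\tilde q_i\ge q_i$.

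For an index set $U$, let $A_U=A(M,D\mathbf 1_U)$ and

$$h_i(U)=\frac{D_i\,x_i^\top A_{U\setminus\{i\}}x_i}{1+D_i\,x_i^\top A_{U\setminus\{i\}}x_i}.$$

With $\Gamma_U=\sum_{j\in U}D_jM^{1/2}x_jx_j^\top M^{1/2}$, we have $\sum_{i\in U}h_i(U)=\mathrm{tr}\,\Gamma_U(I+\Gamma_U)^{-1}$. This is increasing in $U$.

Write $h_i=h_i(\{1,\dots,n\})$, $U_c=\{j:c(j)\ne c\}$ and $\tilde h_i=h_i(U_{c(i)})$. The set $U_{c(i)}$ has the law of $U_1\setminus\{i\}$, and the latter is independent of whether $i\in U_1$. Averaging over the colors alone,

$$\Big(1-\frac1k\Big)\,\mathbb E\sum_i\tilde h_i=\mathbb E\sum_{i\in U_1}h_i(U_1)\le\sum_ih_i .$$

Thus $\mathbb E\sum_i(\tilde h_i-h_i)\le n/(k-1)$, and every term is nonnegative. For $i\in I_0$,

$$\tilde q_i-q_i\le d_0^{-1}(1+B^2\sqrt L)^2(\tilde h_i-h_i).$$

We fix $k$ so large that replacing $q$ by $\tilde q$ on $I_0$ costs at most $\epsilon$.

**Step 4: a space of dimension $o(n)$.** Define a positive operator $\mathcal T$ on symmetric matrices by $\langle Q,\mathcal TQ\rangle=\mathbb E(\bar x^\top Q\bar x)^2$. The sum of its squared eigenvalues is $\mathbb E(\bar x^\top\bar x')^4$. Let $\Pi$ project onto its top $r=\lceil n\sqrt{\gamma_n}\rceil$ eigenvectors, or onto all of them if there are fewer. By (6), the remaining eigenvalues are at most $\gamma_n^{1/4}/n$. So for any fixed $0\preceq Q\preceq BI$,

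$$\mathbb E\big(\bar x^\top(Q-\Pi Q)\bar x\big)^2\le KB^2\gamma_n^{1/4}\to0.\tag{8}$$

For $i\in I_0$ write $\tilde q_i=w_i+\rho_i$, where $w_i=x_i^\top(\Pi A^{c(i)})x_i$. Set $w_i=\rho_i=0$ elsewhere. By (7), $\|w\|^2$ and $\|\rho\|^2$ are at most $C_1n$, with $C_1=kLKB^2$.

The vector $w$ lies in a subspace $W$ of dimension at most $kr$ that is determined by $X$ and the colors. Let $P_W$ be the projection onto $W$. The hypothesis on $T$ gives $\mathbb E\|P_WT\|^2\le kr$. Hence

$$\mathbb E|w^\top T|\le\sqrt{C_1n\,kr}=o(n).$$

**Step 5: the remainder.** Fix $\tau>0$, a deterministic pair in $\mathcal F$, and a color $c$. Condition on the colors and on the rows of the other colors. The corresponding $A^c$ is then fixed, and the rows of color $c$ are independent. By (8), each satisfies $|\bar x_i^\top(A^c-\Pi A^c)\bar x_i|>\tau$ with probability at most a deterministic $\delta_n\to0$.

The probability that more than $\tau n$ of them do so is at most $2^n\delta_n^{\tau n}$. This survives a union bound over the $ke^{Cn}$ choices of pair and color. So, with probability tending to one, at most $k\tau n$ entries of $\rho$ exceed $\tau$ in absolute value. Therefore

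$$\limsup_n\mathbb E\|\rho\|_1/n\le\tau+\sqrt{k\tau C_1}.$$

Let $\tau\to0$. The limit superior in the theorem is at most $3\epsilon$, and $\epsilon$ was arbitrary. ∎

### 7.2 Proofs of Theorem 3.1 and Proposition 3.1

Write $A(M)$ and $q(M)$ when all $D_i=1$. The first lemma compares in-sample weights with the weight of a fresh point.

**Lemma 7.2.** *In the setting of Theorem 2.1, let $\Phi$ be a fixed Lipschitz function with $\Phi(0)=0$. Then*

$$\mathbb E\sup_{M\in\mathcal M}\Big|\frac1n\sum_i\Phi(q_i(M))-\mathbb E_x\Phi(x^\top A(M)x)\Big|\to0 .$$

*Proof.* Add $n$ independent rows. The enlarged design is nearly orthogonal and satisfies Assumption 2.1 with $2K$. Take $D$ equal to one on the old rows and zero on the new rows. The first $n$ weights are then $q_i(M)$, and the others are $x_{n+i}^\top A(M)x_{n+i}$.

By Jensen's inequality we may replace $\mathbb E_x$ by the average over the new rows. Now swap rows $i$ and $n+i$ according to independent signs $\varepsilon_i$. This bounds the expectation by

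$$\mathbb E\sup_{M\in\mathcal M,\,D\in\{0,1\}^{2n}}\Big|\frac1n\sum_{i\le n}\varepsilon_i\big[\Phi(q_i(M,D))-\Phi(q_{n+i}(M,D))\big]\Big| .$$

Split the sum in two. The contraction inequality [10, Theorem 4.12] removes $\Phi$ from each part at the cost of a factor $2\,\mathrm{Lip}(\Phi)$. Apply Theorem 2.1 with $T=(\varepsilon,0)$ and $T=(0,\varepsilon)$. ∎

We may assume that $\mathcal G$ is closed and consists of matrices $0\preceq G\preceq I$. For $\eta\in(0,1]$ let

$$\mathcal M_\eta=\{G(I-G+\eta G)^{-1}:G\in\mathcal G\}.$$

These matrices have norm at most $1/\eta$ and are $\eta^{-2}$-Lipschitz functions of $G$ in Frobenius norm. So $\mathcal M_\eta$ has linear entropy.

With a discrete design, the fit may sit at a singularity of $\mathrm{prox}_R$ with positive probability. The next lemma allows for this.

**Lemma 7.3.** *Under Assumption 3.2, for every $X$, almost every $y$ and every $\eta\in(0,1]$, there is $M\in\mathcal M_\eta$ such that $J_i^\eta:=1/(1+q_i(M))$ satisfies*

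$$J_i^\eta\ge J_{ii},\qquad \sum_i(J_i^\eta-J_{ii})\le\eta\,\mathrm{tr}A(M).$$

*Proof.* We use three standard facts [9]. Semialgebraic set-valued maps with nonempty values have semialgebraic selections. Semialgebraic maps are $C^1$ off a lower-dimensional set. A semialgebraic set has a finite partition into semialgebraic $C^1$ manifolds, called strata, with Whitney's property (a): if points of one stratum converge to a point of another, any limit of their tangent spaces contains the tangent space at that point.

Stratify the graph of $\mathrm{prox}_R$. For almost every $z$, the point above $z$ lies in a $p$-dimensional stratum whose tangent space is the graph of $\nabla\mathrm{prox}_R(z)\in\mathcal G$. These points are dense and $\mathcal G$ is compact. So every tangent space of every stratum lies in the graph of some $G\in\mathcal G$.

Choose a semialgebraic minimizer $\beta(y)$ and put $z(y)=\beta(y)+X^\top(y-X\beta(y))$. Optimality says $\beta(y)=\mathrm{prox}_R(z(y))$. Almost every $y$ has a neighborhood on which $(z,\beta)$ is $C^1$ and stays in one stratum. At such a $y$ there is $G\in\mathcal G$ such that, for every $v$, the vector $b=\nabla\beta(y)v$ satisfies

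$$b=G\big(b+X^\top(v-Xb)\big).$$

Write $b=G^{1/2}a$ with $a\in\mathrm{range}(G)$. Set $Y=XG^{1/2}$ and $N=Y^\top Y+I-G$. The equation becomes $Na=Y^\top v$. Since $\ker N\subset\ker Y$, it follows that $I-J=YN^+Y^\top$.

Take $M=G(I-G+\eta G)^{-1}$ and $N_\eta=N+\eta G\succ0$. Then $A(M)=G^{1/2}N_\eta^{-1}G^{1/2}$, and the diagonal entries of $YN_\eta^{-1}Y^\top$ are $1-J_i^\eta$. The matrix $U=Y(N^+)^{1/2}$ has norm at most one, and

$$YN^+Y^\top-YN_\eta^{-1}Y^\top=U\big(I-N^{1/2}N_\eta^{-1}N^{1/2}\big)U^\top .$$

The middle factor is positive semidefinite, with trace $\eta\,\mathrm{tr}(GN_\eta^{-1})=\eta\,\mathrm{tr}A(M)$. ∎

**Lemma 7.4.** *Let $y_1,\dots,y_n$ be independent, with densities $g_i\ge g_*>0$ on compact intervals $I_i$. Let $F_i:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz and vanish when $y_i\notin I_i$. Then $T_i=\partial_iF_i(y)/g_i(y_i)$ satisfies*

$$|T_i|\le L/g_*,\qquad \mathbb E\,TT^\top\preceq(L/g_*)^2I .$$

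*Proof.* For $i\ne j$ and fixed values of the other coordinates,

$$\iint\partial_iF_i\,\partial_jF_j\,dy_i\,dy_j=\iint\partial_jF_i\,\partial_iF_j\,dy_i\,dy_j .$$

For smooth functions this is two integrations by parts, and the support conditions remove the boundary terms. The Lipschitz case follows by mollification. Both integrands vanish outside $I_i\times I_j$. So for any $w\in\mathbb R^n$,

$$\mathbb E(w^\top T)^2=\sum_{i,j}\mathbb E\,\frac{(w_i\partial_jF_i)(w_j\partial_iF_j)}{g_i(y_i)g_j(y_j)}\le g_*^{-2}\sum_iw_i^2\,\mathbb E\|\nabla F_i\|^2\le (L/g_*)^2\|w\|^2 .$$

The bound on $|T_i|$ is immediate. ∎

*Proof of Theorem 3.1.* Let $M$ be given by Lemma 7.3, and write $A=A(M)$ and $q=q(M)$. The probabilistic bounds below are uniform over $\mathcal M_\eta$, so the way $M$ is selected does not matter.

**Step 1: the auxiliary ridge is harmless.** Let $\Phi(s)=\min(1,\eta s)$. Since $\eta\,x^\top Ax\le\|x\|^2$, Assumption 2.1 and the Cauchy–Schwarz inequality give

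$$\frac\eta n\mathrm{tr}A\le K\,\mathbb E_x[\eta\,x^\top Ax]\le K\,\mathbb E_x\big[(1+\|x\|^2)\Phi(x^\top Ax)\big]\le C(K)\big(\mathbb E_x\Phi(x^\top Ax)\big)^{1/2}.$$

We also have $q_i\le1/J_{ii}$. Lemmas 7.2 and 7.3 and exchangeability therefore yield

$$\limsup_n\frac1n\,\mathbb E\sum_i(J_i^\eta-J_{ii})\le C(K)\limsup_n\big(\mathbb E\min(1,\eta/J_{11})\big)^{1/2}.\tag{9}$$

By (3), the right side tends to zero as $\eta\to0$.

**Step 2: tangent slopes agree with secant slopes.** Fix $a<b$, condition on $X$, and put $I_i=[a_i,b_i]=m(x_i)+[a,b]$. The densities $g_i=g(\cdot\mid x_i)$ are at least $g_*=g_0(|a|+|b|)$ on $I_i$. Define

$$s_i=\frac{\theta_i(y_{-i},b_i)-\theta_i(y_{-i},a_i)}{b-a},\qquad F_i=\mathbf 1\{y_i\in I_i\}\big[\theta_i(y)-\theta_i(y_{-i},a_i)-s_i(y_i-a_i)\big].$$

The slope $s_i\in[0,1]$ does not depend on $y_i$ and is $2/(b-a)$-Lipschitz. The bracket vanishes at both ends of $I_i$. So $F_i$ is 3-Lipschitz, $|F_i|\le b-a$, and $s_iF_i$ is 5-Lipschitz. Lemma 7.4 applies to both of the vectors

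$$T_i=\frac{\mathbf 1\{y_i\in I_i\}(J_{ii}-s_i)}{g_i(y_i)},\qquad T_i'=s_iT_i .$$

Hence $\frac1n\sum_iT_i$ and $\frac1n\sum_iT_i'$ tend to zero in $L^1$. For fixed $\eta$, so does $\frac1n\sum_iq_iT_i'$, by Theorem 2.1 applied to $g_*T'/5$.

The inequality $2uv\ge u^2-(u-v)^2$ and the bounds $0\le J_{ii}\le J_i^\eta\le1$ give

$$2(J_{ii}-s_i)\big(1-s_i(1+q_i)\big)=\frac{2(J_{ii}-s_i)(J_i^\eta-s_i)}{J_i^\eta}\ge(J_{ii}-s_i)^2-(J_i^\eta-J_{ii}).$$

Multiply by $\mathbf 1\{y_i\in I_i\}/g_i(y_i)$ and sum over $i$:

$$\frac1K\sum_i\mathbf 1\{y_i\in I_i\}(J_{ii}-s_i)^2\le2\sum_i(T_i-T_i'-q_iT_i')+\frac1{g_*}\sum_i(J_i^\eta-J_{ii}).$$

Divide by $n$ and take expectations. Let $n\to\infty$ and then $\eta\to0$. By (9),

$$\mathbb E\big[\mathbf 1\{y_1\in I_1\}(J_{11}-s_1)^2\big]\to0\qquad\text{for every }a<b.\tag{10}$$

**Step 3: locating the root.** The function

$$e(t)=\theta_1(y_{-1},t)-\theta_1(y)-J_{11}(t-y_1)$$

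is 1-Lipschitz and vanishes at $y_1$. By (10), its increment across $I_1$ is $o_P(1)$ on the event $y_1\in I_1$.

Apply this to all intervals with endpoints in a fixed finite grid of mesh $\delta$, centered at $m(x_1)$. If $y_1$ and $t$ lie within the range of the grid, some grid interval contains both and has its endpoints within $\delta$ of these two points. Thus $|e(t)|\le2\delta+o_P(1)$, uniformly in such $t$. Since $y_1-m(x_1)=O_P(1)$, we obtain

$$\sup_{|t-y_1|\le Q}|e(t)|\to0\quad\text{in probability, for each }Q .$$

By (3), $\tilde y_1-y_1=O_P(1)$. So for each $\tau>0$,

$$\theta_1(y_{-1},\tilde y_1\pm\tau)=\pm\tau J_{11}+o_P(1).$$

Because $1/J_{11}=O_P(1)$, these two values have opposite signs with probability tending to one. The function $\theta_1(y_{-1},\cdot)$ is nondecreasing, so all its roots then lie within $\tau$ of $\tilde y_1$. Now apply (2). The statement about alo follows by exchangeability. ∎

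*Proof of Proposition 3.1.* If $R$ is minimized at $0$, then $\theta(0)=0$. Hence $\|\theta(y)\|\le\|y\|$ and $\mathbb E\theta_1^2\le K$.

For case 1, let $\beta(t)$ minimize the leave-one-out objective minus $t\,x_1^\top\beta$, and put $f(t)=x_1^\top\beta(t)$. The optimality conditions show that

$$\theta_1(y_{-1},\,t+f(t))=t.\tag{11}$$

The function $f$ is nondecreasing and $\|x_1\|^2/\mu$-Lipschitz. So $1/J_{11}\le1+\|x_1\|^2/\mu$.

For case 2, fix $\eta$ and take $M$ from Lemma 7.3. Write $A=A(M)$ and $Z=x^\top Ax$. We have $\sum_iq_i/(1+q_i)\le\mathrm{tr}(I-J)$. By Lemma 7.2, $\mathbb E_x[Z/(1+Z)]\le1/(10K^3)$ with probability tending to one.

Diagonalizing $A$ gives $(\mathbb E_xZ^2)^{1/2}\le\sqrt K\,\mathrm{tr}A/n\le K^{3/2}\mathbb E_xZ$. The Paley–Zygmund inequality then gives $\mathbb P_x(Z\ge\mathbb E_xZ/2)\ge1/(4K^3)$. Together these force $\mathbb E_xZ\le2$, and so $\mathrm{tr}A\le2Kn$.

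Lemma 7.2 with $\Phi(s)=\min(1,s/Q)$ shows that the fraction of $i$ with $q_i\ge Q$ is at most $2/Q+o_P(1)$. By Lemma 7.3 and Markov's inequality,

$$\limsup_n\mathbb P\Big(J_{11}<\frac1{2+2Q}\Big)\le\frac2Q+2K\eta(2+2Q).$$

Let $\eta\to0$ and then $Q\to\infty$. ∎

### 7.3 Proofs of Theorem 3.2 and Proposition 3.2

*Proof of Theorem 3.2.* Pass to a subsequence on which $\mathbb P(\max_{j\ge2}|x_1^\top x_j|>2c)\ge4c$ for some $c>0$. Off this subsequence use a ridge penalty.

**Step 1: the regularizer.** For $\Lambda$ large, some realization $Z_0$ of rows $2,\dots,n$ satisfies $\|Z_0Z_0^\top\|_F^2\le\Lambda n$ and $\mathbb P(\|Z_0x\|_\infty>2c)\ge3c$. Set its singular values above $L$ to zero, and call the result $Z$. Then $\mathbb E\|(Z_0-Z)x\|^2\le K\Lambda/L^2$. For $L$ large we obtain a deterministic matrix, with rows $z_k^\top$, such that

$$\|Z\|\le L,\qquad \mathbb P(\|Zx\|_\infty>c)\ge2c .$$

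Let $Q\ge1$ and $\mu\ge1$ be constants, to be chosen in that order. Let $\ddot\psi$ equal one on $[-2Q,2Q]$, vanish outside $[-3Q,3Q]$, and be linear in between, with $\psi(0)=\dot\psi(0)=0$. Define $R$ through

$$R^*(v)=\frac1\mu\Big(\frac{\|v\|^2}2+\sum_k\psi(z_k^\top v)\Big),\qquad P=\nabla R^* .$$

Then $I/\mu\preceq\nabla P\preceq BI$ with $B=(1+L^2)/\mu$. So $R$ is twice differentiable, strongly convex, semialgebraic and minimized at $0$. The Jacobians of $\mathrm{prox}_R$ have the form $M(I+M)^{-1}$, where $M=(I+Z^\top\mathrm{diag}(D)Z)/\mu$ and the entries of $D$ lie in $[0,1]$. They have linear entropy. Condition (3) holds by the argument around (11), which does not use near orthogonality.

**Step 2: two different secant slopes.** Let $X_-,y_-$ denote the data without observation 1, and define $\beta(t)$ and $f(t)$ as in (11). Put

$$v=X_-^\top(y_--X_-\beta(0)),\qquad w=Zv,\qquad s=Zx_1 .$$

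Then $\beta(0)=P(v)$ and $\|v\|\le\mu\|\beta(0)\|$. Cocoercivity of $P$ gives

$$\|\beta(0)\|^2/B\le v^\top\beta(0)\le y_-^\top X_-\beta(0).$$

Hence $\|v\|\le(1+L^2)\|X_-^\top y_-\|$ and $\mathbb E\|w\|^2\le Cn$. Here and in Step 3, $C$ does not depend on $Q$ or $\mu$.

The vectors $s$ and $w$ are independent, and $\mathbb Es_k^2\le KL^2/n$. So we can fix $Q$ such that, with probability at least $3c/2$,

$$c<\|s\|_\infty\le Q,\qquad \sum_{k:|w_k|>Q}s_k^2\le c^2/8.\tag{12}$$

Let $b(t)=P(v+tx_1)-P(v)$. Then

$$\frac{\mu\,x_1^\top b(t)}t=\|x_1\|^2+\sum_ks_k^2\int_0^1\ddot\psi(w_k+\tau ts_k)\,d\tau .$$

Suppose (12) holds. At $t=1$, the integral equals one for every $k$ with $|w_k|\le Q$. Some such $k$ has $|s_k|>c$, and at $t_1=8Q/c$ its integral is at most $1/2$. So the displayed quantity drops by at least $3c^2/8$ between $t=1$ and $t=t_1$.

**Step 3: transfer to the fit.** Let $\Delta=\beta(t)-\beta(0)$. Optimality gives $\beta(t)=P(v+tx_1-X_-^\top X_-\Delta)$. By cocoercivity,

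$$\|\Delta-b(t)\|^2\le B\,\big\langle X_-(b(t)-\Delta),X_-\Delta\big\rangle\le\frac B4\|X_-b(t)\|^2 .$$

A Taylor expansion gives

$$\mu b(t)=t\big(I+Z^\top\mathrm{diag}(\ddot\psi(w))Z\big)x_1+\sum_kr_kz_k,\qquad |r_k|\le t^2s_k^2 .$$

Now $x_1$ is independent of $(X_-,w)$, $\mathbb E\|X_-\|_F^2\le Cn$, and $\mathbb E\|X_-z_k\|\le C$. Hence $\mu\,\mathbb E\|X_-b(t)\|\le C(t+t^2)$, and

$$\mu\,\mathbb E\|\Delta-b(t)\|\le C(t+t^2)\mu^{-1/2}.$$

Put $S(t)=(f(t)-f(0))/t$. We can therefore fix $\mu$ so that $S(1)-S(t_1)\ge c^2/(4\mu)$ with probability at least $c$.

**Step 4: the ALO error.** By (11), when $y_1=t+f(t)$ the error $\tilde y_1-x_1^\top\hat\beta^{/1}$ equals

$$e(t)=f(t)-f(0)-t\dot f(t)=-t^2\dot S(t).$$

Both $\|x_1\|$ and $f(0)=x_1^\top\beta(0)$ are bounded in $L^2$. So there is an event of probability at least $c/2$, determined by $(X,y_-)$, on which they are bounded by a constant and

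$$\int_1^{t_1}|e(t)|\,dt\ge\frac{c^2}{4\mu}.$$

On this event $e(t)$ and $t+f(t)$ are bounded on $[1,t_1]$, and the latter has derivative at least one. The response $y_1$ is independent of $(X,y_-)$ and has density bounded below on bounded sets. It follows that $\mathbb E\min(1,|\tilde y_1-x_1^\top\hat\beta^{/1}|)$ is bounded away from zero. ∎

*Proof of Proposition 3.2.* Let $p=4n$. Round the uniform law on the sphere of radius $1/2$, with error at most $n^{-2}$, to a finite set in which any $p$ points are linearly independent. This design satisfies Assumption 2.1 and is nearly orthogonal. The usual bound on the smallest singular value of a Gaussian matrix shows that $XX^\top\succeq I/20$ with probability tending to one.

Consider all $n$-subsets of the support whose matrix $Z$ satisfies $ZZ^\top\succeq I/20$. By linear independence, the compact sets

$$\mathcal C_Z=\{Z^\top t:\ n^{-2}\le|t_i|\le n\text{ for all }i\}$$

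are disjoint. Take semialgebraic $C^2$ functions $0\le\chi_Z\le1$ with disjoint compact supports, equal to one near $\mathcal C_Z$. Let $\psi$ be $C^1$, periodic and piecewise quadratic, with $|\ddot\psi|=1/40$. Define

$$R^*(v)=\frac{\|v\|^2}2+\epsilon^2\sum_Z\chi_Z(v)\sum_i\psi\big([(ZZ^\top)^{-1}Zv]_i/\epsilon\big).$$

This function is semialgebraic because the cutoffs have compact support. For small $\epsilon$ its Hessian lies between $I/3$ and $2I$.

As $\epsilon\to0$ at fixed $n$, the residuals and leave-one-out predictions converge to those of ridge regression. Given $X$, the ridge residuals are centered Gaussian with variances bounded above and below. So for $\epsilon=\epsilon_n$ small enough, $X^\top\theta(y)\in\mathcal C_X$ with probability tending to one. On that event, almost surely,

$$J=\big(I+XX^\top+\mathrm{diag}(\Delta)\big)^{-1}\quad\text{for some }\Delta\text{ with }|\Delta_i|=1/40 .$$

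The Schur complement formula gives

$$\frac1{J_{11}}=1+\Delta_1+\min_a\Big\{\Big\|x_1-\sum_{j\ge2}a_jx_j\Big\|^2+\sum_{j\ge2}(1+\Delta_j)a_j^2\Big\}.$$

The minimum differs from its value at $\Delta=0$ by at most $\|x_1\|^2/40\le1/80$. Thus $1/J_{11}$ is bounded and differs from its ridge value by at least $1/80$. ALO is exact for ridge regression, so the error here is at least $|\theta_1|/80-o_P(1)$. This does not tend to zero. ∎

### 7.4 Proof of Theorem 4.1

**Step 1: the effect of smoothing.** We have $0\le\ell_h-\ell\le h$ and $0\le R_h^*-R^*\le h^2p/(2\mu)$. Hence $R-h^2p/(2\mu)\le R_h\le R$, and $R_h$ is $\mu$-strongly convex. Comparing the two leave-one-out objectives gives

$$\mu\|\hat\beta_h^{/1}-\hat\beta^{/1}\|^2\le hn+h^2p/(2\mu).$$

This difference is independent of $x_1$, so $\mathbb E|x_1^\top(\hat\beta_h^{/1}-\hat\beta^{/1})|\le C(K,\mu)\sqrt h$.

It remains to prove that, for fixed $h$, the errors $e_i=\tilde y_{h,i}-x_i^\top\hat\beta_h^{/i}$ satisfy $\frac1n\mathbb E\sum_i|e_i|\to0$. From now on constants may depend on $h$. Note that $|\dot\ell_h|\le1$ and that $\ddot\ell_h$ is bounded and Lipschitz.

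Write $P=\nabla R^*$, $P_h=\nabla R_h^*$ and $M(v)=\nabla P_h(v)$. Symmetry of third derivatives and Gaussian integration by parts give

$$\partial_uM(v)=h^{-1}\mathbb E\big[\nabla P(v+h\xi)\,u\,\xi^\top\big].$$

By Bessel's inequality, $\|\partial_uM(v)\|_F^2\le h^{-2}\mathbb E\|\nabla P(v+h\xi)u\|^2\le u^\top M(v)u/(\mu h^2)$. Integrating along a segment,

$$\|M(v)-M(v')\|_F^2\le\frac{\langle v-v',P_h(v)-P_h(v')\rangle}{\mu h^2}\le\frac{\|v-v'\|^2}{\mu^2h^2}.\tag{13}$$

In particular $\{M(v):\|v\|\le\Lambda\sqrt n\}$ has linear entropy for each $\Lambda$.

**Step 2: a random perturbation.** For an index set $S$ put $N_S=\sup_{\|u\|\le1}\sum_{j\in S}|x_j^\top u|$, and write $N$ when $S$ contains all indices. Symmetrization and contraction give

$$\mathbb EN_S\le|S|\sqrt{K/n}+4\,\mathbb E\Big\|\sum_{j\in S}\varepsilon_jx_j\Big\| .$$

The Efron–Stein inequality gives $\mathrm{Var}\,N_S\le|S|\,\mathbb E\|x\|^2$. So $\mathbb EN_S^2\le C|S|$.

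Fix $\delta\in(0,1/2)$. Independently of the data and of each other, let $\omega_j$ be a symbol $*$ with probability $1-\delta$, and uniform on $[-1,1]$ otherwise. For $j\in S=\{j:\omega_j\ne*\}$, replace the $j$th loss by the linear function $u\mapsto-\omega_ju$.

Let $\beta(\omega)$ be the resulting fit and $u(\omega)=X\beta(\omega)$. Let $-\theta(\omega)$ and $D(\omega)$ be the first and second derivatives of the losses at the fit. Put $M(\omega)=M(X^\top\theta(\omega))$ and $q(\omega)=q(M(\omega),D(\omega))$. Hats denote the values when all $\omega_j=*$.

The perturbation changes the objective by a $2N_S$-Lipschitz function, so $\|\beta(\omega)-\hat\beta_h\|\le2N_S/\mu$. Therefore

$$\mathbb E\|u(\omega)-\hat u\|_1\le\frac2\mu\,\mathbb E[NN_S]\le C\sqrt\delta\,n.\tag{14}$$

Since $\beta(\omega)=P_h(X^\top\theta(\omega))$, the first inequality in (13) and the bounds on $\ell_h$ give

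$$\|M(\omega)-\hat M\|_F^2+\|D(\omega)-\hat D\|^2\le C\big(\|u(\omega)-\hat u\|_1+|S|\big).$$

By (14), Lemma 7.1 and (5),

$$\lim_{\delta\to0}\limsup_n\frac1n\,\mathbb E\|q(\omega)-\hat q\|_1=0.\tag{15}$$

**Step 3: the deletion path.** Let $f_i(t)=u_i(\omega_{-i},t)$ for $t\in[-1,1]$. The implicit function theorem gives $\dot f_i(t)=q_i(\omega_{-i},t)\in[0,\|x_i\|^2/\mu]$. Consequently

$$e_i=\int_0^{\hat\theta_i}\big(q_i(\omega_{-i},t)-\hat q_i\big)\,dt+\big(f_i(0)-x_i^\top\hat\beta_h^{/i}\big)+\big(\hat u_i-f_i(\hat\theta_i)\big).\tag{16}$$

The second term is $x_i^\top(\beta(\omega_{-i},0)-\hat\beta_h^{/i})$. The vector in parentheses is independent of $x_i$ and has norm at most $2N_{S\setminus\{i\}}/\mu$. So this term has $L^1$ norm at most $C\sqrt\delta$.

For the third term put $\Delta_i=u_i(\omega_{-i},*)-\hat u_i$. By (14), $\frac1n\sum_i\mathbb E|\Delta_i|\le C\sqrt\delta$. Replacing a loss by its tangent at the fit leaves the fit unchanged, so $f_i(\theta_i(\omega_{-i},*))=u_i(\omega_{-i},*)$. Also $|\theta_i(\omega_{-i},*)-\hat\theta_i|\le\min(2,C|\Delta_i|)$. Thus

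$$|\hat u_i-f_i(\hat\theta_i)|\le|\Delta_i|+C\|x_i\|^2|\Delta_i|^{1/2}.$$

Its mean, averaged over $i$, is at most $C\delta^{1/4}$.

**Step 4: the integral.** Let $\mathbb E_\omega$ average over $\omega$ with the data fixed. Define

$$\chi_i=\mathrm{sign}(e_i)\,\mathrm{sign}(\hat\theta_i)\,\mathbf 1\{\omega_i\text{ lies between }0\text{ and }\hat\theta_i\},\qquad T_i=\chi_i-\mathbb E_\omega\chi_i .$$

Given the data, the $T_i$ are independent, centered and bounded by one. Moreover $|\mathbb E_\omega\chi_i|\le\delta/2$. Since $\omega_i$ has density $\delta/2$ on $[-1,1]$,

$$\begin{aligned}\sum_i\mathrm{sign}(e_i)\,\mathbb E_\omega\!\int_0^{\hat\theta_i}\!\big(q_i(\omega_{-i},t)-\hat q_i\big)dt&=\frac2\delta\,\mathbb E_\omega\langle\chi,q(\omega)-\hat q\rangle\\&\le\frac2\delta\,\mathbb E_\omega|\langle T,q(\omega)\rangle|+\mathbb E_\omega\|q(\omega)-\hat q\|_1 .\end{aligned}$$

We have $\|X^\top\theta(\omega)\|\le N$ and $\mathbb P(N>\Lambda\sqrt n)\le C/\Lambda^2$. So (13), Theorem 2.1 and (5) give $\mathbb E|\langle T,q(\omega)\rangle|=o(n)$ for fixed $\delta$.

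Multiply (16) by $\mathrm{sign}(e_i)$, average over $i$, and take expectations. Let $n\to\infty$ and then $\delta\to0$. By (15) and Step 3, $\frac1n\mathbb E\sum_i|e_i|\to0$. ∎

### 7.5 Proof of Proposition 5.1

All the listed functions are semialgebraic. Adding $\mu\|\cdot\|^2/2$ replaces the proximal map by $z\mapsto\mathrm{prox}_{R/(1+\mu)}(z/(1+\mu))$. So it suffices to consider the case without a ridge term.

Suppose $R$ is affine on a relatively open polyhedron $\mathcal C$. On $\mathrm{prox}_R^{-1}(\mathcal C)$, the proximal map agrees with an affine map whose linear part is the projection onto the direction space of $\mathcal C$. Up to a null set, each polyhedron therefore contributes one Jacobian. The numbers of polyhedra are as follows.

- For $m$ penalized contrasts, their signs give at most $3^m$ polyhedra. For $m$ inequalities there are at most $2^m$ faces.
- The sum of the $r$ largest magnitudes is affine once we specify each coordinate's sign and whether its magnitude is above, equal to or below the $r$th largest. This gives at most $9^p$ polyhedra.
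- The $\ell_\infty$ norm is the case $r=1$. SLOPE with $k$ distinct weights is a nonnegative combination of at most $k$ such sums, which gives at most $9^{kp}$ polyhedra.

For the remaining cases, the Jacobians have the following forms almost everywhere [7, 16].

- For the group LASSO they are block diagonal, with blocks $aI+buu^\top$, where $a,b\in[0,1]$ and $\|u\|=1$.
- For the nuclear norm on $p_1\times p_2$ matrices with $p_1\ge p_2$, they are
$$\Delta\mapsto U\mathcal L(U^\top\Delta V)V^\top+(I-UU^\top)\Delta V\,\mathrm{diag}(a)V^\top .$$
Here $U,V$ are thin singular vector matrices, $a\in[0,1]^{p_2}$, and $\mathcal L$ is a linear contraction that couples entry $(k,l)$ only with itself and with $(l,k)$.
- For the positive semidefinite cone they are $\Delta\mapsto U\big(W\circ(U^\top\tfrac{\Delta+\Delta^\top}2U)\big)U^\top$. Here $U$ is orthogonal, $\circ$ is the entrywise product, and $W$ has entries in $[0,1]$.

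In each case the parameters lie in the unit ball of a normed space of dimension $O(p)$. The Jacobian is a Lipschitz function of them in operator norm, with an absolute constant. A volume argument gives an operator-norm $\epsilon$-net of size $(C/\epsilon)^{O(p)}$. Since $\|\cdot\|_F\le\sqrt{Kn}\,\|\cdot\|$, linear entropy follows. ∎
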